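# Pari-mutuel Markets: A Short Convergence Proof and the Limits of Truthfulness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sequential Convex Pari-mutuel Mechanism (SCPM) of Peters, So and Ye comes with two principal theorems: truthful bidding is optimal, and an order can be processed to accuracy ε in O(log log(1/ε)) time. The first is false as stated, so it has no proof at full strength. We give a counterexample, determine exactly which valuations are optimally reported truthfully, and prove three corrected versions. The second is true, and we give a short, self-contained proof of it in the original setting of 0–1 orders, positive starting orders and unit-cost arithmetic. One algebraic identity shows that every Newton step, including the first, at least squares a relative error. No hybrid algorithm or local convergence theory is needed.

## 1 Introduction

A pari-mutuel market finances its payouts with the money that traders put in. When such a market runs continuously, the organizer must decide on each order as it arrives. Traders then want to know what to bid, and the organizer wants to know how quickly a bid can be processed. Peters, So and Ye [7] introduced the SCPM for this setting and addressed these two questions in their Theorems 1 and 2. Either could be called the main theorem of that paper, so we treat both and keep their numbering.

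**Incentives** Theorem 1 of [7] asserts that a trader who pays the final state price should bid his valuation. This fails on an instance taken from that paper. The cause is demand reduction, which is familiar from uniform-price auctions (Ausubel et al. [2]). Agrawal et al. [1] have already remarked that the original SCPM is not truthful, and they restored truthfulness by charging the integral of the price. We identify the exact set of valuations at which the original claim fails.

**Computation** Theorem 2 of [7] is proved by reducing the update to scalar equations and citing the algorithm of Ye [9], which combines binary search with Newton's method. The convergence analysis is contained in that citation. The same equations occur as secular equations in linear algebra (Bunch et al. [3]) and in projections with a logarithmic barrier (Kotłowski and Neu [4], Nesterov [5]). The closest analysis we know is Nesterov's for equal weights [6, Appendix A]. It first bounds the time needed to reach a region of quadratic convergence and then appeals to self-concordance.

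Our proof has a single phase. It is modeled on the classical fact that Newton's iteration for a reciprocal squares the relative error. We observe that this survives, as an inequality, for any sum of simple poles with positive weights, provided that the error is measured relative to the distance from the root to the largest pole.

Section 2 describes the mechanism and contains the proofs. Section 3 compares the convergence proof with earlier ones, and Section 4 summarizes what has been established.

## 2 The Sequential Convex Pari-mutuel Mechanism (SCPM)

There are $S$ states. One unit of an order pays 1 in each state it covers and 0 in the others. Thus an order has a vector $a\in\{0,1\}^S$, as the update mechanism of [7] also requires. We call the order *proper* if it covers at least one state but not all of them. Table 1 collects the notation.

Table 1: Notation

| Variable | Name | Description |
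|---|---|---|
| $\theta_i>0$ | Starting order | Organizer's seed on state $i$ |
| $\Theta,\ \kappa$ | Seed parameters | $\Theta=\sum_i\theta_i$ and $\kappa=\Theta/\theta_{\min}$ |
| $b_i$ | Book | Claims already granted on state $i$ |
| $I,\ T$ | State sets | States with $a_i=1$ and with $a_i=0$ |
| $\pi,\ q$ | Limits | Limit price and limit quantity $q>0$ |
| $x$ | Fill | Quantity granted to the new order |

### 2.1 The Organizer's Problem

Earlier fills are fixed. Up to a constant in the objective, the SCPM therefore solves

$$
\begin{array}{ll}
\text{maximize} & \Phi(x,M)=\pi x-M+\sum_i\theta_i\log s_i\\
\text{subject to} & s_i=M-b_i-a_ix>0\quad\text{for } 1\le i\le S,\\
& 0\le x\le q .
\end{array}\tag{1}
$$

The state prices are $p_i=\theta_i/s_i$. For any real $x$, the function $\Phi(x,\cdot)$ is strictly concave. Its maximizer $M(x)$ is the unique solution, with all $s_i>0$, of

$$
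\sum_i\frac{\theta_i}{M-b_i-a_ix}=1. \tag{2}
$$

For a nonempty set $J$ of states and $c>0$, let $r_J(c)$ be the unique solution $y>\max_{i\in J}b_i$ of

$$
\sum_{i\in J}\frac{\theta_i}{y-b_i}=c. \tag{3}
$$

It exists because the left side decreases continuously from $\infty$ to $0$, and it is strictly decreasing in $c$. Write $[z]_0^q=\min\{q,\max\{0,z\}\}$.

**Lemma 1** *For a proper order with $0<\pi<1$, the optimal fill is $[X(\pi)]_0^q$, where*

$$X(\pi)=r_T(1-\pi)-r_I(\pi).$$

**Proof** Substituting $y=M-x$ separates the objective:

$$
\Phi=\Big(-(1-\pi)M+\sum_{i\in T}\theta_i\log(M-b_i)\Big)+\Big(-\pi y+\sum_{i\in I}\theta_i\log(y-b_i)\Big).
$$

The two parts are strictly concave, with maxima at $M=r_T(1-\pi)$ and $y=r_I(\pi)$. Hence $x\mapsto\Phi(x,M(x))$ is strictly concave on $\mathbb R$ with its maximum at $X(\pi)$. On $[0,q]$ its maximum is at the nearest point. ∎

The remaining fills need no computation.

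- A proper order with $\pi\le0$ receives $0$, because $\Phi$ strictly decreases in $x$.
- A proper order with $\pi\ge1$ receives $q$, because $\Phi$ strictly increases in the direction $(1,1)$.
- If all $a_i$ are equal, $\Phi(x,M(x))$ is affine with slope $\pi-a_1$. The fill is $q$ if this slope is positive and $0$ otherwise, a tie being rejected as in [7].

### 2.2 Properties of the SCPM

#### Truthfulness

Consider a myopic trader who values up to $q$ units of a proper order at $v$ each. Let

$$P(x)=\sum_{i\in I}\frac{\theta_i}{M(x)-b_i-x}\in(0,1)$$

be the order's price after a fill $x$. The purely pari-mutuel rule of [7] charges $xP(x)$, which leaves the surplus $x(v-P(x))$.

By (2), we have $M(x)=r_T(1-P(x))$ and $M(x)-x=r_I(P(x))$, so $X(P(x))=x$. Since $X$ is strictly increasing, $P$ is its strictly increasing inverse. Lemma 1 now describes the outcome of every bid:

- A bid $\pi\le P(0)$ is rejected.
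- A bid with $P(0)<\pi<P(q)$ receives $X(\pi)$ units at unit price $\pi$.
- A bid $\pi\ge P(q)$ receives $q$ units at unit price $P(q)$.

In particular, each fill $x\in[0,q]$ is obtained by bidding $P(x)$.

**Counterexample** Take $S=3$, $\theta_i=0.1$, an empty book, $q=1$ and an order on the third state. Then

$$X(\pi)=\frac{0.2}{1-\pi}-\frac{0.1}{\pi}.$$

Let $v=0.5$. The truthful bid receives $0.2$ units at price $0.5$, as tabulated in Section 3 of [7], and earns nothing. The bid $0.4$ receives $1/12$ of a unit at price $0.4$ and earns $1/120$. This refutes Theorem 1 of [7], whether surplus is counted in total or per unit. Case 1 of the proof there holds the calculated price fixed while the bid is lowered, but the price of a partially filled order falls with the bid.

**Theorem 1** *Fix a book, a proper order and $q>0$, and let the trader maximize his total surplus from this order.*

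1. *Under the purely pari-mutuel rule, the bid $\pi=v$ is optimal if and only if $v\le P(0)$ or $v\ge\bar v$, where*
$$\bar v=\sup_{0\le x<q}\frac{qP(q)-xP(x)}{q-x}>P(q).$$
2. *If the trader may also lower his limit quantity, every order is matched or beaten by one with $\pi=v$.*
3. *If partial fills are cancelled, the bid $\pi=v$ is optimal.*
4. *If the charge is changed to $C(x)-C(0)$, where $C(x)=\min_M\{M-\sum_i\theta_i\log s_i\}$, the bid $\pi=v$ is optimal.*

**Proof**

(Part 1) If $v\le P(0)$, no fill has positive surplus, so rejection is optimal. If $P(0)<v<P(q)$, the truthful bid earns zero and every bid in $(P(0),v)$ earns more. If $v\ge P(q)$, the truthful bid receives $q$. It is then optimal exactly when $q(v-P(q))\ge x(v-P(x))$ for all $0\le x<q$, which rearranges to $v\ge\bar v$. Finally, $\bar v>P(q)$ because $P$ is strictly increasing.

(Part 2) Suppose an order earns positive surplus with fill $x$. Then $P(x)<v$, so the order with limit price $v$ and limit quantity $x$ is filled completely at the same price. Any other order is matched or beaten by the truthful one, whose surplus is never negative.

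(Part 3) The order executes exactly when $\pi\ge P(q)$, and its price $P(q)$ does not depend on $\pi$. The truthful bid obtains the better of the two possible surpluses, $0$ and $q(v-P(q))$.

(Part 4) Program (1) maximizes $\pi x-C(x)$ over $[0,q]$. At $\pi=v$ this is the trader's surplus up to a constant. ∎

Part 4 is due to Agrawal et al. [1, Theorems 3.2 and 3.3], and the proof above is the usual Vickrey–Clarke–Groves argument. Part 3 is the usual posted-price argument. We claim no novelty for either.

#### Update Mechanism

The update mechanism of [7] solves three equations: (3) for $(J,c)=(T,1-\pi)$, (3) for $(J,c)=(I,\pi)$, and (2). The last is also of the form (3), with $b_i+a_ix$ in place of $b_i$. The following lemma handles all three.

**Lemma 2** *Let the $b_i$ be any real numbers, let $f(y)$ be the left side of (3), and let $r=r_J(c)$. The Newton iterates*

$$
y_0=\max_{i\in J}\Big(b_i+\frac{\theta_i}{c}\Big),\qquad y_{k+1}=y_k+\frac{f(y_k)-c}{|f'(y_k)|}
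$$

*are nondecreasing and satisfy*

$$0\le r-y_k\le\frac{\Theta}{c}\exp(-2^k/\kappa).$$

**Proof** Put $B=\max_{i\in J}b_i$. For $B<y\le r$, define $e(y)=(r-y)/(r-B)$ and $w_i=\theta_i/(y-b_i)^2$. Then $|f'(y)|=\sum_{i\in J}w_i$, and subtracting $f(r)$ from $f(y)$ term by term gives

$$
f(y)-c=(r-y)\sum_{i\in J}w_i\Big(1-\frac{r-y}{r-b_i}\Big). \tag{4}
$$

Each factor multiplying $w_i$ lies in $[1-e(y),1]$. A Newton step from $y$ therefore covers a fraction between $1-e(y)$ and $1$ of the distance to $r$. The new point $y^+$ lies in $[y,r]$ and satisfies

$$
e(y^+)\le e(y)^2. \tag{5}
$$

Each term of $f(r)$ is at most $c$, and $c=f(r)\le\Theta/(r-B)$. Hence

$$B+\theta_{\min}/c\le y_0\le r\le B+\Theta/c,$$

so $e(y_0)\le1-1/\kappa$. By (5), $e(y_k)\le(1-1/\kappa)^{2^k}\le\exp(-2^k/\kappa)$. Multiplying by $r-B\le\Theta/c$ finishes the proof. ∎

We run the update as follows, with $k$ Newton steps for each equation.

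1. For a proper order with $0<\pi<1$, approximate $r_T(1-\pi)$ and $r_I(\pi)$ by $\hat r_T$ and $\hat r_I$, and set $\hat x=[\hat r_T-\hat r_I]_0^q$. For any other order, take the exact fill from Section 2.1.
2. Approximate $M(\hat x)$ by $\hat M$, and set $\hat s_i=\hat M-b_i-a_i\hat x$ and $\hat p_i=\theta_i/\hat s_i$.

These are the equations of [7], taken in a different order. Clipping to $[0,q]$ replaces the tests for rejection and complete fill, so no exact comparison with an unknown root is needed.

**Theorem 2** *Let $0<\varepsilon<1$. Put $c_0=\min\{\pi,1-\pi\}$ for a proper order with $0<\pi<1$, and $c_0=1$ otherwise. Let*

$$
\delta=\frac{\varepsilon\min\{1,\theta_{\min}\}}{3(S+1)},\qquad k=\Big\lceil\log_2\kappa+\log_2\ln\frac{\Theta}{c_0\delta}\Big\rceil .
$$

*The update returns a feasible point of (1) for which the fill, $M$, each slack, each state price and the objective value are within $\varepsilon$ of their values at the optimum. It uses $O(Sk)$ arithmetic operations and comparisons. For fixed $\theta$ and $\pi$ this is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in the book and the limit quantity.*

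**Proof** There are at most $3k$ Newton steps, each costing $O(S)$. By Lemma 2, each computed root lies below the true root by at most $\delta$. It remains to carry this error to the output. Stars denote optimal values.

Lemma 1 gives $|\hat x-x^*|\le\delta$, since clipping does not increase distances. Raising $x$ by $h\ge0$ moves each pole in (2) to the right by $0$ or $h$, so $M(x)\le M(x+h)\le M(x)+h$. Therefore

$$|\hat M-M^*|\le2\delta\qquad\text{and}\qquad|\hat s_i-s_i^*|\le3\delta.$$

We have $s_i^*\ge\theta_i$ by (2), and $\hat s_i\ge\theta_i$ because $\hat M$ is at least its starting value. So the output is feasible, and

$$
|\hat p_i-p_i^*|\le3\delta/\theta_i,\qquad \theta_i\,|\log\hat s_i-\log s_i^*|\le3\delta .
$$

Since $\hat x=x^*$ unless $0<\pi<1$, the error in the objective is at most $\delta+2\delta+3S\delta$. Each of these bounds is at most $\varepsilon$. ∎

This proves Theorem 2 of [7] in full.

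#### Additional Characteristics

The term $\log_2\kappa$ depends only on the starting orders, and it equals $\log_2S$ when they are equal. For very uneven starting orders, an optional search of the kind used by Ye [9] makes this dependence doubly logarithmic too.

In the notation of Lemma 2, square the number 2 repeatedly to find the least $m\ge0$ with $2^{2^m}\ge\kappa$. Set $\ell=\theta_{\min}/c$, so that $\ell\le r-B\le2^{2^m}\ell$. For $j=m-1,\dots,0$, multiply $\ell$ by $2^{2^j}$ if $f(B+2^{2^j}\ell)\ge c$. After step $j$ we have $\ell\le r-B\le2^{2^j}\ell$, so at the end $r-B\le2\ell$. Starting from $\max\{y_0,B+\ell\}$, inequality (5) then gives $e(y_k)\le2^{-2^k}$.

## 3 Performance Comparison

Table 2 lists what each argument needs in order to solve (3). The doubly logarithmic rate is not new, and the gain is in the proof.

Table 2: Analyses of the scalar equation, with dependence on the data suppressed

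| Analysis | Ingredients | Iterations |
|---|---|---|
| Bisection | A bracket for the root | $O(\log(1/\varepsilon))$ |
| Peters et al. [7] | Ye's hybrid algorithm, its convergence theorem and a check of its hypothesis | $O(\log\log(1/\varepsilon))$ |
| Nesterov [6], equal weights | An estimate for an initial phase, then the theory of self-concordant functions | $O(\log\log(1/\varepsilon))$ |
| Lemma 2 | Identity (4) | $O(\log\log(1/\varepsilon))$ |

The descriptions of [6] and [9] are recalled rather than checked against the originals, and no proof here depends on them. We know of no earlier statement of (5) for several poles, although so elementary an inequality may have been noticed before.

Inequality (5) is an equality when all the poles coincide, so it cannot be improved in general. It also gives small explicit counts. The simulations of [7] use $S=3$, $\theta_i=1$ and limit prices in $[0.1,0.6]$. For those data, Theorem 2 guarantees accuracy $10^{-12}$ after seven Newton steps per equation, however many orders have already been accepted.

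## 4 Discussion

The two principal theorems of [7] have different outcomes. The complexity theorem holds at full strength. Its convergence argument reduces to identity (4), and the rest of our proof is the passage from three approximate roots to an approximate solution of (1). The count is of arithmetic operations on real numbers and concerns one order against the current book.

The truthfulness theorem cannot be proved as stated. For every book and every proper order with a fixed limit quantity, it fails on the nonempty interval of valuations $(P(0),\bar v)$, and only there. Truthful limit prices become optimal for a myopic trader if he may reduce his quantity, if partial fills are cancelled, or if he is charged as proposed by Agrawal et al. [1].

## References

[1] Agrawal, S., E. Delage, M. Peters, Z. Wang, Y. Ye: A Unified Framework for Dynamic Pari-Mutuel Information Market Design. arXiv:0902.2429 (2009). Journal version: A Unified Framework for Dynamic Prediction Market Design. Operations Research, Volume 59 (2011) 550–568. Theorem numbers refer to the arXiv version.

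[2] Ausubel, L., P. Cramton, M. Pycia, M. Rostek, M. Weretka: Demand Reduction and Inefficiency in Multi-Unit Auctions. Review of Economic Studies, Volume 81 (2014) 1366–1400

[3] Bunch, J., C. Nielsen, D. Sorensen: Rank-One Modification of the Symmetric Eigenproblem. Numerische Mathematik, Volume 31 (1978) 31–48

[4] Kotłowski, W., G. Neu: Bandit Principal Component Analysis. Proceedings of the Conference on Learning Theory (2019), Appendix B. See also [8, Section 4.3].

[5] Nesterov, Y.: Barrier Subgradient Method. Mathematical Programming, Volume 127 (2011) 31–56

[6] Nesterov, Y.: Lectures on Convex Optimization. Second edition, Springer (2018)

[7] Peters, M., A. M.-C. So, Y. Ye: Pari-mutuel Markets: Mechanisms and Performance. Manuscript of May 9, 2008

[8] Tsai, C.-E., H.-C. Cheng, Y.-H. Li: Online Self-Concordant and Relatively Smooth Minimization, With Applications to Online Portfolio Selection and Learning Quantum States. arXiv:2210.00997 (2022)

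[9] Ye, Y.: Combining Binary Search and Newton's Method to Compute Real Roots for a Class of Real Functions. Journal of Complexity, Volume 10 (1994) 271–280
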